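\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\sH}{\mathscr H}
\newcommand{\sP}{\mathscr P}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\sX}{\mathscr X}
\newcommand{\sY}{\mathscr Y}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfq}{\mathsf q}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\ov}{\overline}
\newcommand{\e}{\epsilon}

\title{Best-Effort Adaptation without a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main guarantee of Awasthi, Cortes and Mohri
for \emph{best-effort adaptation}, a discrepancy-based bound valid
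simultaneously for all hypotheses and all sample weights near a reference
vector. Earlier proofs take a union bound over an infinite sequence of
weight vectors and then perturb the terms of the bound separately. We apply
McDiarmid's inequality once, at the reference vector, and observe that the
centered uniform deviation is $2$-Lipschitz in the weights. The resulting
bound is also stronger. It has a smaller constant, needs neither the
iterated logarithm nor the discrepancy to the reference vector, holds at
any distance from that vector, and contains the fixed-weight bound exactly.
\end{abstract}

\section{Introduction}

A learner wishes to predict well on a target domain $\sP$. It holds some
labeled examples from $\sP$ and many more from a related domain $\sQ$, so
it gives each example a weight and minimizes the weighted loss. What can be
guaranteed when the weights are themselves chosen after looking at the data?

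\citet{ACM} answered this question in their study of \emph{best-effort
adaptation}. They first bound the target loss for a fixed weight vector
$\sfq$ (their Theorem~1). Their main result (their Theorem~3) makes the
bound uniform over all $\sfq$ at $\ell_1$-distance less than one from a
reference vector $\sfp^0$. Its proof applies the fixed-weight bound along
an infinite sequence of vectors, takes a union bound, matches each $\sfq$
with a member of the sequence, and compares the two bounds term by term.
\citet{BCMM} later gave a more concise proof of a version of the result.
It is the simplest earlier proof we know of, and it retains the sequence,
the union bound and the matching step. Appendix~\ref{app:related} compares
these arguments with ours and credits the tools we use.

We show that all three steps can be omitted. Let $\Phi(\sfq)$ be the
largest gap, over all hypotheses, between the expected and the observed
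$\sfq$-weighted loss. It is a supremum of linear functions of $\sfq$ with
coefficients in $[-1,1]$. Hence, for every sample and every $\sfq$,
\[
\Phi(\sfq)-\E[\Phi(\sfq)]
\;\le\;\Phi(\sfp^0)-\E[\Phi(\sfp^0)]+2\|\sfq-\sfp^0\|_1 ,
\]
and only one random variable, $\Phi(\sfp^0)$, has to be controlled. We also
carry out the symmetrization of $\E[\Phi(\sfq)]$ with a single application
of Jensen's inequality. Together, these two observations prove the
fixed-weight and the uniform theorem at once.

Section~\ref{sec:bounds} states our bound and the theorem of \citet{ACM}
that it implies. Section~\ref{sec:da} covers unlabeled target data. The
complete proofs are in Appendix~\ref{app:proofs}. We begin by fixing
notation (Section~\ref{sec:prelim}).

\section{Preliminaries}
\label{sec:prelim}

The setting is that of \citet{ACM}. Let $\sH$ be a non-empty set of
functions from $\sX$ to $\sY$ and $\ell\colon\sY\times\sY\to[0,1]$ a loss.
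For $z=(x,y)$, write $\ell_h(z)=\ell(h(x),y)$. The source $\sQ$ and the
target $\sP$ are distributions on $\sX\times\sY$. The sample
$T=(z_1,\ldots,z_{m+n})$ consists of independent points, the first $m$ drawn
from $\sQ$ and the last $n$ from $\sP$. Sums without limits run over
$i=1,\ldots,m+n$. As usual, suprema over $\sH$ are assumed measurable.

For a weight vector $\sfq\in[0,1]^{m+n}$, whose entries need not sum to
one, set
\[
\cL(\sP,h)=\E_{z\sim\sP}[\ell_h(z)],\qquad
\cL(\sfq,h)=\sum_i\sfq_i\ell_h(z_i),\qquad
\ov\sfq=\sum_{i=1}^m\sfq_i ,
\]
and define $\cL(\sQ,h)$ like $\cL(\sP,h)$. The one-sided \emph{labeled
discrepancy} of two scaled distributions, or of two weight vectors, is
\[
\dis(a\sP,b\sQ)=\sup_{h\in\sH}\{a\cL(\sP,h)-b\cL(\sQ,h)\},\qquad
\dis(\sfq,\sfp)=\sup_{h\in\sH}\{\cL(\sfq,h)-\cL(\sfp,h)\}.
\]
We abbreviate
\[
D(\sfq)=\dis\bigl([(1-\|\sfq\|_1)+\ov\sfq]\,\sP,\ \ov\sfq\,\sQ\bigr).
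\]
Let $\sigma=(\sigma_1,\ldots,\sigma_{m+n})$ be uniform on $\{-1,+1\}^{m+n}$
and independent of $T$. The \emph{$\sfq$-weighted Rademacher complexity} is
\[
\Rad_\sfq(\ell\circ\sH)
=\E_{T,\sigma}\Bigl[\sup_{h\in\sH}\sum_i\sigma_i\sfq_i\ell_h(z_i)\Bigr].
\]

The only result we quote is the bounded differences inequality of
\citet{McD}, on which the earlier proofs also rely. Suppose that $F$ is a
measurable function of finitely many independent random variables and that
changing the $i$th one alone changes $F$ by at most $c_i$. Then, for any
$\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:mcd}
F-\E[F]\le\|c\|_2\sqrt{\tfrac12\log\tfrac1\delta}.
\end{equation}

\section{Discrepancy-based bounds for all weights}
\label{sec:bounds}

In the following guarantee, the reference $\sfp^0$ is fixed before the
sample is drawn, while $h$ and $\sfq$ may depend on the sample in any way.

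\begin{restatable}{theorem}{MainTheorem}
\label{th:main}
Fix $\sfp^0\in[0,1]^{m+n}$ and $\delta\in(0,1)$. With probability at least
$1-\delta$, every $h\in\sH$ and every $\sfq\in[0,1]^{m+n}$ satisfy
\[
\cL(\sP,h)\le\cL(\sfq,h)+D(\sfq)+2\Rad_\sfq(\ell\circ\sH)
+2\|\sfq-\sfp^0\|_1+\|\sfp^0\|_2\sqrt{\tfrac12\log\tfrac1\delta}.
\]
\end{restatable}

The case $\sfq=\sfp^0$ is exactly Theorem~1 of \citet{ACM}. Their uniform
theorem, stated next with its original constants, is obtained by enlarging
the right-hand side. See Appendix~\ref{app:proofs} for both proofs.

\begin{corollary}[Theorem~3 of \citealp{ACM}]
\label{cor:acm}
Fix $\sfp^0\in[0,1]^{m+n}$ and $\delta\in(0,1)$. With probability at least
$1-\delta$, every $h\in\sH$ and every weight vector $\sfq$ with
$\e=\|\sfq-\sfp^0\|_1<1$ satisfy
\begin{align*}
\cL(\sP,h)\le{}&\cL(\sfq,h)+D(\sfq)+\dis(\sfq,\sfp^0)
+2\Rad_\sfq(\ell\circ\sH)+5\e\\
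&+\bigl[\|\sfq\|_2+2\e\bigr]
\Bigl[\sqrt{\log\log_2\tfrac{2}{1-\e}}
+\sqrt{\tfrac12\log\tfrac2\delta}\Bigr].
\end{align*}
\end{corollary}

\noindent\textbf{Reading the two bounds.}
The iterated logarithm, the restriction $\e<1$ and the change from
$1/\delta$ to $2/\delta$ all came from the sequence used in the original
proof, and they disappear with it. Uniformity over the weights is paid for
entirely by the $\ell_1$ penalty. In fact, that penalty is large enough
that, for every sample and hypothesis, both right-hand sides are smallest
at $\sfq=\sfp^0$ (Appendix~\ref{app:discussion}). This explains why
concentration at one vector is enough.

\section{Domain adaptation}
\label{sec:da}

The reduction that \citet{ACM} use for unlabeled target points applies
unchanged. Split the weights into a source part $\sfq\in[0,1]^m$ and a
target part $\sfq'\in[0,1]^n$. Let $\sfp\in[0,1]^m$ be a second weighting
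of the source points, and pad all three vectors with zeros to length $m+n$.
By definition, $\cL(\sfq',h)\le\cL(\sfp,h)+\dis(\sfq',\sfp)$. Thus, on the
event of Theorem~\ref{th:main}, all $h$, $\sfq$, $\sfq'$ and $\sfp$ satisfy
\begin{align*}
\cL(\sP,h)\le{}&\sum_{i=1}^m(\sfq_i+\sfp_i)\ell_h(z_i)+\dis(\sfq',\sfp)
+\dis\bigl([1-\|\sfq'\|_1]\sP,\ \|\sfq\|_1\sQ\bigr)\\
&+2\Rad_{\sfq+\sfq'}(\ell\circ\sH)+2\|\sfq+\sfq'-\sfp^0\|_1
+\|\sfp^0\|_2\sqrt{\tfrac12\log\tfrac1\delta}.
\end{align*}

\section{Conclusion}

The uniform guarantee for best-effort adaptation takes only one inequality
more than the guarantee for fixed weights, and it holds on the same event.
Our control of $\Phi$ uses only independence and boundedness, so it applies
equally to samples pooled from any number of domains.

\appendix

\section{Related work}
\label{app:related}

\textbf{Discrepancy and Rademacher bounds.}
Discrepancy for general losses is due to \citet{MMR}, and its labeled form
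to \citet{MM}. Combining McDiarmid's inequality with symmetrization is the
standard route to Rademacher bounds \citep{KP,BM}, and \citet{ACM} follow it
for fixed weights, with the same function $\Phi$ and the same decomposition
\eqref{eq:split} as below. The symmetrization inequality is classical
\citep[see][]{GZ}. Our derivation rearranges the usual ghost-sample argument
so that no supremum has to be split in two. It resembles the proof of
decoupling by random selectors \citep[see][]{V} and may well be folklore.

\medskip\noindent\textbf{Bounds uniform over the weights.}
Such bounds appear earlier, for time series, in \citet[Theorem~14]{KM}. The
proofs of \citet{ACM} and \citet{BCMM} both choose vectors $\sfq^k$ with
$\|\sfq^k-\sfp^0\|_1=1-2^{-k}$, $k\ge0$, and share the failure probability
among them. \citet{ACM} then move the empirical loss, the discrepancy, the
Rademacher complexity and the $\ell_2$ norm from $\sfq^k$ to $\sfq$ by four
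separate estimates. The idea of perturbing the weights in $\ell_1$ is thus
already in their work. What we add is that the first vector of the sequence,
$\sfq^0=\sfp^0$, serves for every $\sfq$, and that the perturbation can be
done once, on $\Phi-\E[\Phi]$, before the discrepancy and the complexity
enter. \citet{BN} prove bounds of a different kind, in which uniformity is
paid for by the complexity of a class of weights.

\section{Best-effort adaptation}

\subsection{Theorems and proofs}
\label{app:proofs}

\MainTheorem*

\begin{proof}
Let $\mu_i(h)=\E[\ell_h(z_i)]$, which is $\cL(\sQ,h)$ for $i\le m$ and
$\cL(\sP,h)$ for $i>m$, and let
\[
\Phi(\sfq)=\sup_{h\in\sH}\sum_i\sfq_i\bigl(\mu_i(h)-\ell_h(z_i)\bigr).
\]
Since $\cL(\sP,h)-\sum_i\sfq_i\mu_i(h)
=(1-\|\sfq\|_1+\ov\sfq)\cL(\sP,h)-\ov\sfq\cL(\sQ,h)\le D(\sfq)$, all $h$
and $\sfq$ satisfy
\begin{equation}
\label{eq:split}
\cL(\sP,h)\le\cL(\sfq,h)+D(\sfq)+\Phi(\sfq).
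\end{equation}

\emph{Concentration.}
As a supremum of linear functions with coefficients in $[-1,1]$, the
function $\Phi$ is $1$-Lipschitz in $\sfq$ for the $\ell_1$ norm. Hence so
is the deterministic function $M(\sfq)=\E[\Phi(\sfq)]$, and $\Phi-M$ is
$2$-Lipschitz. Changing $z_i$ changes $\Phi(\sfp^0)$ by at most $\sfp^0_i$.
By \eqref{eq:mcd} applied to $\Phi(\sfp^0)$, with probability at least
$1-\delta$ we therefore have, for all $\sfq$ at once,
\begin{equation}
\label{eq:conc}
\Phi(\sfq)-M(\sfq)-2\|\sfq-\sfp^0\|_1
\le\Phi(\sfp^0)-M(\sfp^0)
\le\|\sfp^0\|_2\sqrt{\tfrac12\log\tfrac1\delta}.
\end{equation}

\emph{Expectation.}
Let $(z'_i)_i$ be a copy of $T$ independent of $(T,\sigma)$. Put $w_i=z_i$
if $\sigma_i=-1$ and $w_i=z'_i$ if $\sigma_i=+1$, so that
$\E[2\sigma_i\ell_h(w_i)\mid T]=\mu_i(h)-\ell_h(z_i)$. For each value of
$\sigma$, the sample $w$ has the law of $T$, so $(w,\sigma)$ has the law of
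$(T,\sigma)$. By Jensen's inequality, for every $\sfq$,
\begin{equation}
\label{eq:sym}
M(\sfq)
=\E\Bigl[\sup_{h\in\sH}
  \E\Bigl[2\sum_i\sigma_i\sfq_i\ell_h(w_i)\Bigm|T\Bigr]\Bigr]
\le2\E\Bigl[\sup_{h\in\sH}\sum_i\sigma_i\sfq_i\ell_h(w_i)\Bigr]
=2\Rad_\sfq(\ell\circ\sH).
\end{equation}
Adding \eqref{eq:split}, \eqref{eq:conc} and \eqref{eq:sym} gives the
theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:acm}]
Since the loss lies in $[0,1]$, we have $\dis(\sfq,\sfp^0)\ge-\e$, and so
$2\e\le\dis(\sfq,\sfp^0)+3\e$. By the triangle inequality,
$\|\sfp^0\|_2\le\|\sfq\|_2+\e$. Substituting these two estimates in
Theorem~\ref{th:main} gives a right-hand side no larger than that of the
corollary.
\end{proof}

\subsection{Discussion of the bounds}
\label{app:discussion}

The remarks below are not needed for the proofs above.

\medskip\noindent\textbf{The original constants.}
The perturbation estimates displayed by \citet{ACM} add up to
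$(1+2+2\cdot2)\e=7\e$, and one of them exchanges the two arguments of the
one-sided discrepancy. Corollary~\ref{cor:acm} confirms their statement as
printed, with $5\e$. Our proof works equally with $\dis(\sfp^0,\sfq)$,
which is also at least $-\e$.

\medskip\noindent\textbf{$\sfp^0$ a distribution.}
If $\|\sfp^0\|_1=1$, then, as \citet{ACM} observe,
\[
D(\sfq)\le\ov\sfq\,\dis(\sP,\sQ)+\bigl|1-\|\sfq\|_1\bigr|
\le\ov\sfq\,\dis(\sP,\sQ)+\e .
\]
Thus $D(\sfq)$ may be replaced by $\ov\sfq\,\dis(\sP,\sQ)$ at the cost of
one more $\e$. This gives $3\e$ in Theorem~\ref{th:main}, and it recovers
their simplified bound, with $6\e$, from Corollary~\ref{cor:acm}.

\medskip\noindent\textbf{Both bounds are smallest at $\sfp^0$.}
Fix $T$ and $h$. Using $\E[\sigma_i]=0$ for the second identity, we have
\begin{align*}
\cL(\sfq,h)+D(\sfq)
&=\sup_{g\in\sH}\Bigl\{\cL(\sP,g)
  +\sum_i\sfq_i\bigl(\ell_h(z_i)-\mu_i(g)\bigr)\Bigr\},\\
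2\Rad_\sfq(\ell\circ\sH)
&=\E\Bigl[\sup_{g\in\sH}\sum_i\sigma_i\sfq_i\bigl(2\ell_g(z_i)-1\bigr)\Bigr].
\end{align*}
Each is $1$-Lipschitz in $\sfq$, so their sum decreases by at most $2\e$
when $\sfp^0$ is replaced by $\sfq$. The remaining terms increase by exactly
$2\e$ in Theorem~\ref{th:main}, and by at least $4\e$ in
Corollary~\ref{cor:acm}. The bounds therefore certify weights chosen from
the data, but they never certify an improvement over $\sfp^0$. This remark
does not extend to the algorithms of \citet{ACM}, in which the coefficient
of the $\ell_1$ penalty is a tuned hyperparameter.

\end{document}
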